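# FRACTIONAL VARIATIONS AND NO-GAP CONDITIONS FOR CERTAIN SET-VALUED CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite-dimensional problems with a smooth constraint $g(t,z)\in Q(t)$, where $t$ ranges over a compact manifold with corners. The convex sets $Q(t)$ are assumed to be smoothly reducible to a class of semialgebraic cones that contains the semidefinite, Lorentz, and polyhedral cones and their products. We introduce a qualification condition that holds at every feasible point after almost every polynomial shift of $g$. Under this condition we compute the second epi-derivative of the problem at every stationary point of every $C^2$ objective. This yields a necessary and sufficient condition for quadratic growth, without strict complementarity or any assumption on the order of contact. The condition involves only four derivatives of the data, but it uses fractional powers of the step length.

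For semidefinite constraints of size at least two, we determine when these powers can be avoided. If the index set is one-dimensional, the envelope condition of Páles and Zeidan, with a uniform margin, characterizes quadratic growth at qualified stationary points. In every higher dimension it fails to imply local optimality, for an open set of constraints in suitably many variables and suitable objectives.

## 1. Introduction

This paper concerns the problem

$$(\mathcal P)\qquad \text{minimize } f(z)\quad\text{subject to}\quad g(t,z)\in Q(t)\ \text{ for all } t\in T .$$

The variable $z$ lies in an open set $O\subset\mathbf R^n$, and $f$ is $C^2$. The index set $T$ is a compact $C^\infty$ manifold with corners, of dimension $m\ge1$, embedded in a Euclidean space. The map $g:T\times O\to\mathbf R^r$ is $C^\infty$, and each $Q(t)$ is closed and convex with nonempty interior. Primes denote derivatives in $z$. The example to keep in mind is a matrix inequality required for all values of a time, a frequency, or an uncertain parameter.

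Kawasaki [10] found that second-order conditions for infinitely many inequalities contain an additional envelope term; see also Cominetti [5]. Páles and Zeidan [13] computed this term for set-valued constraints. We recall their result in our setting.

Let $\hat z$ be feasible, and let $\mathbf Q$ be the set of continuous selections of $Q(\cdot)$. A direction $d$ is *critical* if $f'(\hat z)d\le0$ and $g'(t,\hat z)d$ is tangent to $Q(t)$ at $g(t,\hat z)$ for every $t$. Let $V_d$ consist of those $v\in C(T,\mathbf R^r)$ for which there is $\bar\varepsilon>0$ such that

$$g(\cdot,\hat z)+\varepsilon g'(\cdot,\hat z)d+\varepsilon^2\tilde v\in\mathbf Q\qquad\text{whenever } 0<\varepsilon<\bar\varepsilon,\ \|\tilde v-v\|<\bar\varepsilon .$$

The closure of $V_d$ is the inner second-order tangent set [13, section 1]. We write $\delta^*$ for the support function.

**THEOREM 1.1** ([13, Theorems 3.5, 3.10, 5.1]). *Let $Q(\cdot)$ be lower semicontinuous, let $\hat z$ be a local minimizer, and let $d$ be critical with $V_d\neq\emptyset$. There are $\lambda\ge0$ and a vector measure $\mu$, not both zero, such that $d\mu/d|\mu|$ is normal to $Q(t)$ at $g(t,\hat z)$ for $|\mu|$-almost every $t$, and*

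$$\lambda f'(\hat z)+\int_T g'(t,\hat z)^*d\mu=0,$$

$$\lambda f''(\hat z)(d,d)+\int_T\langle g''(t,\hat z)(d,d),d\mu\rangle-2\delta^*(\mu|V_d)\ge0. \tag{1.1}$$

In [13], $\delta^*(\mu|V_d)$ is expressed as the integral of a function $\overline{\mathrm{co}}\,\sigma$ built from the support functions of the sets $Q(t)$.

At the points studied below, we can take $\lambda=1$, and then $\mu$ is unique. Let $\Pi(d)$ be the left side of (1.1), with $\Pi(d)=+\infty$ if $V_d=\emptyset$. We say that *quadratic growth* holds if $f(z)\ge f(\hat z)+c|z-\hat z|^2$ for some $c>0$ and all feasible $z$ near $\hat z$. The natural candidate for characterizing it is

$$\Pi(d)\ge c|d|^2\quad\text{for some } c>0 \text{ and all critical } d. \tag{1.2}$$

This raises two questions.

(i) Does (1.2) characterize quadratic growth for all objectives, at least when the constraint is generic?

(ii) If not, what is the exact condition, and how much of the data does it involve?

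The classical theory of scalar semi-infinite programs treats nondegenerate contact points [7]; see [17] and [11] for results under weaker hypotheses. Conditions based on parabolic arcs have no gap under second-order regularity [2] or parabolic regularity [12]. For semi-infinite constraints, the standard criterion for second-order regularity requires the slack to grow quadratically away from a smooth contact set [2], [3].

The second subderivative always characterizes quadratic growth [15, Theorem 13.24]; see [4] for infinite dimensions. Ioffe [9] expressed it, for composite functions, as a limit over approximate multipliers. These general results do not reduce it to finitely many derivatives of the data. The genericity theorems of [18] and [6] perturb the objective, which moves the solution away from the degenerate points of the feasible set. Here the objective is arbitrary, so those points must be analyzed.

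Set-valued constraints have a difficulty of their own. At a singular matrix of corank at least two, for example, a continuum of scalar inequalities is active at a single $t$. This configuration can persist under all small perturbations of $g$, and it makes the answer to (i) negative.

Section 2 introduces the class of maps $Q(\cdot)$ that we treat, together with the qualification condition. Section 3 answers (ii) in this setting. Theorem 3.2 gives the exact second-order term as the value of a linear problem over a set of fractional variations, determined by fourth-order Taylor polynomials. Section 4 answers (i) for the cone of positive semidefinite $k\times k$ matrices, $k\ge2$. The answer is yes if $m=1$, where the exact term is given by explicit matrix inequalities (Theorem 4.2). It is no if $m\ge2$, for suitable $n$ (Theorem 4.3). Section 5 proves that the qualification is generic and derives a sensitivity result. A closing example shows that no fixed number of derivatives suffices for all semialgebraic convex sets.

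## 2. Preliminary results on cones and contact points

We use the following facts from semialgebraic geometry [1].

- Sets defined by first-order formulas from semialgebraic data are semialgebraic.
- A semialgebraic set is a finite union of $C^\infty$ submanifolds. In $\mathbf R$, it is a finite union of points and intervals.
- A semialgebraic family of nonempty sets has a semialgebraic selection.
- A semialgebraic function on $]0,1]$ has a Puiseux expansion at $0$.

The letter $C$ denotes positive constants that may change from line to line.

Let $K$ be a closed, convex, pointed, semialgebraic cone with nonempty interior in a Euclidean space $Y$. Write $y\preceq \tilde y$ if $\tilde y-y\in K$. Let $K^*$ be the cone of functionals that are nonnegative on $K$, and fix $\nu\in\operatorname{int}K$. We say that $K$ has the *domination property* if, for every $\xi\in K^*$, there are $e\in K$ and $C>0$ with

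$$\langle\xi,e\rangle=0\qquad\text{and}\qquad y\preceq C\big(|y|\,e+\langle\xi,y\rangle\nu\big)\quad\text{for all } y\in K. \tag{2.1}$$

For $\xi=0$ one can take $e=\nu$, and for $\xi\in\operatorname{int}K^*$ one can take $e=0$. The property passes to products, and the following cones have it.

- *Polyhedral cones.* Take for $e$ the sum of the generators annihilated by $\xi$.
- *Lorentz cones.* For a nonzero boundary functional, choose linear coordinates in which $K=\{y: y_1,y_2\ge0,\ y_1y_2\ge|y_3|^2\}$ and $\langle\xi,y\rangle=y_2$. Then $y\preceq2(y_1,y_2,0)$, so $e=(1,0,0)$ works.
- *The cone $\mathbf S^k_+$ of positive semidefinite real symmetric matrices.* Let $e$ be the orthogonal projection onto $\ker\xi$. Then $y\preceq 2eye+2(I-e)y(I-e)$, and the norm of the last term is at most $C\langle\xi,y\rangle$.

The next notion is a $t$-dependent form of cone reducibility [3, Definition 3.135]. A *reduction* consists of an open set $U\subset T\times\mathbf R^r$, a cone $K\subset Y$ with the domination property, and a $C^\infty$ map $\Psi:U\to Y$ such that, on $U$, the derivative $\partial_y\Psi$ is onto and

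$$y\in Q(t)\iff\Psi(t,y)\in K .$$

The case $Y=\{0\}$ is allowed. Except in the final example, we assume:

**(R)** *The graph of $Q(\cdot)$ is closed, and a family of reductions is given such that every point of the graph is a zero of one of them.*

Under (R), the set $\{(t,y):y\in\operatorname{int}Q(t)\}$ is open. In particular, $Q(\cdot)$ is lower semicontinuous.

Assumption (R) holds for solid polyhedra, convex bodies with $C^\infty$ boundary, Lorentz cones, semidefinite cones, and their products. It also holds for their preimages under surjective affine maps depending smoothly on $t$. For $\mathbf S^k_+$ we always use Schur complements, which reduce it to $\mathbf S^j_+$ near a matrix of corank $j$.

Fix a feasible point $\hat z$, with *contact set*

$$T_0=\{t: g(t,\hat z)\in\partial Q(t)\}.$$

For $\tau\in T_0$, choose a reduction vanishing at $(\tau,g(\tau,\hat z))$ and a chart $t=(s,u)\in\mathbf R^j_+\times\mathbf R^{m-j}$ centered at $\tau$. Put

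$$G(t,z)=\Psi(t,g(t,z)),\qquad x=G(\cdot,\hat z),\qquad w(t)=s_1+\dots+s_j+|u|^2 .$$

Then $x(t)\in K$ and $x(0)=0$. We add the subscript $\tau$ only when several contact points are involved. Choose $r_0>0$ so that $G$ is defined for $w(t)\le5r_0$ and $z$ near $\hat z$.

Give the variables $u$ degree one and the variables $s$ degree two. Let $J^l\phi$ be the part of degree at most $l$ of the Taylor series of $\phi$ at $0$. Then

$$|\phi(t)-J^l\phi(t)|\le C\|\phi\|_{C^{l+1}}\,w(t)^{(l+1)/2}. \tag{2.2}$$

Let $\mathbf P$ be the space of $Y$-valued polynomials of degree at most two in this sense, with a Euclidean norm $|\cdot|$. Let $\mathcal H\subset\mathbf P$ be the homogeneous part of degree two, and put

$$\mathcal K=\{q\in\mathcal H:\ q(t)\in K\text{ for all } t\in\mathbf R^j_+\times\mathbf R^{m-j}\}.$$

This is a closed convex semialgebraic cone. Its interior in $\mathcal H$, written $\operatorname{int}\mathcal K$, contains $w\nu$.

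**LEMMA 2.1.** *We have $J^1x=0$ and $J^2x\in\mathcal K$. For $\zeta\in K^*$ and $w(t)\le r_0$,*

$$\tfrac12\langle\zeta,J^2x(t)\rangle-C|\zeta|w(t)^2\le\langle\zeta,x(t)\rangle\le\tfrac32\langle\zeta,J^2x(t)\rangle+C|\zeta|w(t)^2. \tag{2.3}$$

*Proof.* Both vectors $\pm\partial_ux(0)u$ lie in the pointed cone $K$, so $J^1x=0$. Therefore

$$J^2x(t)=\lim_{\lambda\to0}\lambda^{-2}x(\lambda^2s,\lambda u)\in K.$$

For $|\lambda|\le2$, (2.2) gives

$$0\le\langle\zeta,x(\lambda^2s,\lambda u)\rangle=a\lambda^2+b\lambda^3+O(|\zeta|w(t)^2),\qquad a=\langle\zeta,J^2x(t)\rangle .$$

The choices $\lambda=\pm2$ yield $|b|\le a/2+C|\zeta|w(t)^2$. Now take $\lambda=1$. □

Suppose that $T_0$ is finite. Let $h=(h_\tau)$, where $h_\tau$ is a translation of the variable $u$ in the chart at $\tau$. Define

$$\Phi_\tau(z,h)=J^2\big[G_\tau(\cdot+h_\tau,z)-x_\tau\big]\in\mathbf P_\tau ,$$

and let $A_\tau$ be the derivative of $\Phi_\tau$ at $(\hat z,0)$. In particular, $A_\tau(d,0)=J^2[G'_\tau(\cdot,\hat z)d]$.

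We call $\hat z$ *qualified* if $T_0$ is finite and the charts and reductions can be chosen so that the following hold.

**(Q1)** The map $(d,h)\mapsto(J^1A_\tau(d,h))_{\tau}$ is onto $\prod_\tau J^1\mathbf P_\tau$.

**(Q2)** There is $(d_0,h_0)$ such that $J^2x_\tau+A_\tau(d_0,h_0)\in\operatorname{int}\mathcal K_\tau$ for every $\tau$.

Note that (Q2) includes $J^1A_\tau(d_0,h_0)=0$. These conditions do not involve $f$. They allow $J^2x_\tau$ to lie on the boundary of $\mathcal K_\tau$, or even to vanish.

A qualified point is *stationary* if there are $\xi_\tau\in K^*_\tau$ such that $L'(\hat z)=0$, where

$$L(z)=f(z)-\sum_{\tau\in T_0}\langle\xi_\tau,G_\tau(0,z)\rangle .$$

**LEMMA 2.2.** *At a qualified point, the map $B:d\mapsto(G'_\tau(0,\hat z)d)_\tau$ is onto $\prod Y_\tau$. The multipliers $\xi_\tau$ are therefore unique. They exist if $\hat z$ is a local minimizer.*

*Proof.* Since $J^1x=0$, the value of $A_\tau(d,h)$ at $0$ is $G'_\tau(0,\hat z)d$. Thus (Q1) implies that $B$ is onto.

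If $Bd\in\operatorname{int}\prod K_\tau$, then $\hat z+\varepsilon d$ is feasible for small $\varepsilon>0$. At a local minimizer, $f'(\hat z)$ is nonnegative on all such $d$. Hence it vanishes on $\ker B$ and equals $B^*\xi$ with $\xi\in\prod K_\tau^*$. □

The normal cone to $Q(t)$ at $g(t,\hat z)$ is $-(\partial_y\Psi)^*K^*$ at a contact point, and is $\{0\}$ elsewhere. Consequently, at a qualified stationary point, the multipliers in Theorem 1.1 are positive multiples of $(1,\mu)$, where $\mu$ has the atom $-(\partial_y\Psi_\tau)^*\xi_\tau$ at $\tau$. This is the measure used in $\Pi$.

## 3. Fractional admissible variations

Let $\hat z$ be a qualified stationary point. Fix a contact point, with multiplier $\xi$, and choose $e$ as in (2.1). Let $\Delta$ be a compact semialgebraic subset of $\{\zeta\in K^*:\langle\zeta,\nu\rangle=1\}$ that generates $K^*$ as a convex cone. Put

$$\mathcal T=\{t:w(t)\le r_0\}\times\Delta,\qquad \phi[\theta]=\langle\zeta,\phi(t)\rangle\quad\text{for }\theta=(t,\zeta)\in\mathcal T .$$

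Define

$$\omega=e+w\nu\in\mathbf P,\qquad \gamma(\theta)=J^2x[\theta]+\omega[\theta]^2 .$$

Observe that $\omega[\theta]\ge w(t)$. For $0<\varepsilon\le1$, introduce the following norm on $\mathbf P$:

$$\|p\|_\varepsilon=\frac{|p|}{\varepsilon}+\max_{\theta\in\mathcal T}\frac{|p[\theta]|}{\gamma(\theta)+\varepsilon^2}. \tag{3.1}$$

It is semialgebraic in $(p,\varepsilon)$ and nonincreasing in $\varepsilon$, and it satisfies $|p|/\varepsilon\le\|p\|_\varepsilon\le C|p|/\varepsilon^2$. Thus each $p\ne0$ has a rational *exponent* $\alpha(p)\in[1,2]$ such that $\varepsilon^{\alpha(p)}\|p\|_\varepsilon$ has a finite positive limit as $\varepsilon\to0+$.

The sets $F_\alpha=\{p\ne0:\alpha(p)\le\alpha\}\cup\{0\}$ are nested subspaces, so only finitely many exponents occur. For each $\alpha$, choose a complement $\mathbf P^{(\alpha)}$ of $\bigcup_{\beta<\alpha}F_\beta$ in $F_\alpha$. Then $\mathbf P=\bigoplus_\alpha\mathbf P^{(\alpha)}$, and $\alpha(p)$ is the largest $\alpha$ for which the component $p^{(\alpha)}$ is nonzero. Define dilations

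$$\Lambda_\varepsilon p=\sum_\alpha\varepsilon^\alpha p^{(\alpha)}\qquad(\varepsilon>0).$$

Flags defined by orders of vanishing, and the associated dilations, are familiar from the study of convex hypersurfaces of finite type [16].

**LEMMA 3.1.** *For all $p\in\mathbf P$ and $0<\varepsilon\le1$,*

$$C^{-1}|p|\le\|\Lambda_\varepsilon p\|_\varepsilon\le C|p|, \tag{3.2}$$

$$\langle\xi,(\Lambda_\varepsilon p)(0)\rangle=\varepsilon^2\langle\xi,p(0)\rangle . \tag{3.3}$$

*Proof.* The upper bound follows by choosing a basis in each $\mathbf P^{(\alpha)}$.

The function $\min_{|p|=1}\|\Lambda_\varepsilon p\|_\varepsilon$ is positive, continuous, and semialgebraic. If the lower bound fails, this function tends to zero as $\varepsilon\to0+$. Choose a semialgebraic minimizer $p(\varepsilon)$. It has a limit $\bar p\ne0$. Expand

$$q(\varepsilon):=\Lambda_\varepsilon p(\varepsilon)=\sum_{i=1}^l\varepsilon^{\beta_i}q_i+O(\varepsilon^3),$$

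with distinct $\beta_i<3$ and $q_i\neq0$. Monotonicity of the norms gives, for $j=0,\dots,l-1$,

$$\|q(2^{-j}\varepsilon)\|_\varepsilon\le\|q(2^{-j}\varepsilon)\|_{2^{-j}\varepsilon}\to0 .$$

The remainder in the expansion has $\|\cdot\|_\varepsilon$-norm $O(\varepsilon)$, and the Vandermonde matrix $(2^{-j\beta_i})$ is invertible. Hence $\varepsilon^{\beta_i}\|q_i\|_\varepsilon\to0$, that is, $\alpha(q_i)<\beta_i$, for every $i$.

Now take $\alpha$ with $\bar p^{(\alpha)}\ne0$. The corresponding component of $q(\varepsilon)$ is $\varepsilon^\alpha(\bar p^{(\alpha)}+o(1))$. So some $\beta_i$ equals $\alpha$ and has $q_i^{(\alpha)}\ne0$. This gives $\alpha(q_i)\ge\beta_i$, a contradiction.

To prove (3.3), write $\xi$ as a positive combination of finitely many $\zeta\in\Delta$. Each of them annihilates $e$, so $\gamma(0,\zeta)=0$. Therefore $|\langle\xi,p(0)\rangle|\le C\varepsilon^2\|p\|_\varepsilon$. It follows that $\langle\xi,p(0)\rangle=0$ on $\mathbf P^{(\alpha)}$ for every $\alpha<2$. □

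A *test sequence* is a sequence $(\varepsilon_i,\theta_i)$ with $\varepsilon_i\to0+$, $\theta_i\in\mathcal T$, and $\gamma(\theta_i)=O(\varepsilon_i^2)$. By (3.2) and (2.2), along any test sequence,

$$|(\Lambda_{\varepsilon_i}p)[\theta_i]|\le C\varepsilon_i^2|p|,\qquad (x-J^4x)[\theta_i]=o(\varepsilon_i^2). \tag{3.4}$$

We call $p\in\mathbf P$ a *fractional admissible variation* if $p^{(1)}(0)\in K$ and

$$\liminf_{i\to\infty}\ \varepsilon_i^{-2}\,(J^4x+\Lambda_{\varepsilon_i}p)[\theta_i]\ge0\quad\text{for every test sequence.} \tag{3.5}$$

Let $\mathcal V$ be the set of these variations. Passing to subsequences and using (2.3) and (3.4), we see that (3.5) is a system of affine inequalities in $p$. Thus $\mathcal V$ is closed and convex. It is also semialgebraic. For $q\in\mathbf P$, put

$$\kappa(q)=\inf\{\,2\langle\xi,p(0)\rangle:\ p\in\mathcal V,\ p^{(1)}=q\,\},\qquad\inf\emptyset=+\infty . \tag{3.6}$$

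Testing (3.5) at the points $(0,\zeta)$ used in the proof of (3.3) shows that $\kappa\ge0$. Finally, define

$$\Omega(d)=L''(\hat z)(d,d)+\sum_{\tau\in T_0}\kappa_\tau\big(J^2[G'_\tau(\cdot,\hat z)d]\big). \tag{3.7}$$

Our main theorem identifies $\Omega$ as the second epi-derivative of $f$ plus the indicator function of the feasible set, at $\hat z$ and for the zero subgradient.

**THEOREM 3.2.** *Assume* (R), *and let $\hat z$ be a qualified stationary point.*

(i) *If $\varepsilon_i\to0+$, $d_i\to d$, and the points $\hat z+\varepsilon_id_i$ are feasible, then*

$$\liminf_{i\to\infty}\ 2\varepsilon_i^{-2}\big(f(\hat z+\varepsilon_id_i)-f(\hat z)\big)\ge\Omega(d).$$

(ii) *If $\Omega(d)<+\infty$, there are $d_\varepsilon\to d$ such that $\hat z+\varepsilon d_\varepsilon$ is feasible for all small $\varepsilon>0$ and*

$$\lim_{\varepsilon\to0+}2\varepsilon^{-2}\big(f(\hat z+\varepsilon d_\varepsilon)-f(\hat z)\big)=\Omega(d).$$

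**REMARK 3.1.** Given $K$, $\xi$, and the auxiliary choices, the dilations depend only on $J^2x$, and $\kappa$ depends only on $J^4x$. Thus $\Omega$ is determined by the cones, by $f'(\hat z)$ and $f''(\hat z)$, and by the derivatives of the $G_\tau$ of order at most four at $(0,\hat z)$. The theorem shows that $\Omega$ does not depend on the auxiliary choices.

The proof rests on two lemmas. The first turns feasibility, which is a one-sided condition, into a two-sided bound.

**LEMMA 3.3.** *Let $\varepsilon_i\to0+$. Let $\phi_i$ be smooth maps on $\{w\le r_0\}$ such that*

$$x+\phi_i\succeq0,\qquad\|\phi_i\|_{C^3}=O(\varepsilon_i),\qquad\langle\xi,\phi_i(0)\rangle=O(\varepsilon_i^2).$$

*Then the sequence $p_i=\Lambda_{\varepsilon_i}^{-1}J^2\phi_i$ is bounded, and all its cluster points belong to $\mathcal V$.*

*Proof.* Put $q_i=J^2\phi_i$. Since $\phi_i(0)\in K$, (2.1) gives

$$0\le\langle\zeta,\phi_i(0)\rangle\le C(\varepsilon_i\langle\zeta,e\rangle+\varepsilon_i^2)\qquad(\zeta\in\Delta).$$

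For $\theta=(s,u,\zeta)$, let $\theta^*=(s,-u,\zeta)$. Then $\gamma(\theta^*)=\gamma(\theta)$, and

$$q_i[\theta]+q_i[\theta^*]\le2\langle\zeta,\phi_i(0)\rangle+C\varepsilon_iw(t)\le C(\gamma(\theta)+\varepsilon_i^2).$$

On the other hand, (2.2) and (2.3) give

$$q_i[\theta]\ge-x[\theta]-C\varepsilon_iw(t)\ge-C(\gamma(\theta)+\varepsilon_i^2).$$

The same lower bound holds at $\theta^*$. Hence $|q_i[\theta]|\le C(\gamma(\theta)+\varepsilon_i^2)$, and so $\|q_i\|_{\varepsilon_i}\le C$. By (3.2), the sequence $(p_i)$ is bounded.

Pass to a subsequence with $p_i\to p$. Then $p^{(1)}=\lim q_i/\varepsilon_i$, and in particular $p^{(1)}(0)\in K$.

Suppose that (3.5) fails. Then there are $M,c>0$ such that the system

$$\theta\in\mathcal T,\qquad\gamma(\theta)\le M\varepsilon^2,\qquad(J^4x+\Lambda_\varepsilon p)[\theta]\le-c\varepsilon^2$$

is solvable for arbitrarily small $\varepsilon>0$. The set of such $\varepsilon$ is semialgebraic, so it contains all small $\varepsilon>0$. Choose a solution $\theta_i$ for $\varepsilon=\varepsilon_i$. By (2.2) and (3.4),

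$$0\le(x+\phi_i)[\theta_i]=(J^4x+\Lambda_{\varepsilon_i}p)[\theta_i]+o(\varepsilon_i^2),$$

which is a contradiction. □

Condition (3.5) sees only the region $w(t)=O(\varepsilon)$. The second lemma shows that, after a small correction, it implies feasibility on a fixed neighborhood. This is why higher derivatives play no role.

**LEMMA 3.4.** *Let $p\in\mathcal V$, $\eta>0$, and $M\ge0$. There is $r_1>0$ such that, for $w(t)\le r_1$ and $0<\varepsilon\le r_1$,*

$$(1-M\varepsilon)x(t)+(\Lambda_\varepsilon p)(t)+\eta\big(\varepsilon\omega(t)+\varepsilon^2\nu\big)\in K .$$

*Proof.* Otherwise there are $\varepsilon_i\to0+$ and $\theta_i=(t_i,\zeta_i)$ with $t_i\to0$ such that

$$(1-M\varepsilon_i)x[\theta_i]+(\Lambda_{\varepsilon_i}p)[\theta_i]+\eta\varepsilon_i(\omega[\theta_i]+\varepsilon_i)<0. \tag{3.8}$$

Divide by $\varepsilon_i$. Since $x[\theta_i]\ge0$ and $p^{(1)}(0)\in K$, we obtain $\omega[\theta_i]\to0$. Hence

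$$\rho_i:=(\gamma(\theta_i)+\varepsilon_i^2)^{1/2}\to0 ,$$

and $(a\rho_i,\theta_i)$ is a test sequence for every fixed $a>0$. Put

$$c_i=\frac{x[\theta_i]}{\rho_i^2},\qquad \beta_i=\frac{\omega[\theta_i]}{\rho_i},\qquad\lambda_i=\frac{\varepsilon_i}{\rho_i},\qquad\ell_i(q)=\frac{(\Lambda_{\rho_i}q)[\theta_i]}{\rho_i^2}.$$

These sequences are bounded, by (2.3) and (3.4). We may assume that they converge to numbers $c,\beta,\lambda\ge0$ and a linear functional $\ell$. Condition (3.5) gives

$$c+\ell(\Lambda_ap)\ge0\qquad\text{for all } a>0, \tag{3.9}$$

while (3.8) becomes

$$(1-M\varepsilon_i)c_i+\ell_i(\Lambda_{\lambda_i}p)+\eta\lambda_i(\beta_i+\lambda_i)<0. \tag{3.10}$$

If $\lambda>0$, the limit of (3.10) contradicts (3.9). Thus $\lambda=0$, and (3.10) then forces $c=0$.

Drop the first term of (3.10), which is nonnegative, and divide by $\lambda_i$. In the limit, $\ell(p^{(1)})+\eta\beta\le0$. Dividing (3.9) by $a$ and letting $a\to0$ gives $\ell(p^{(1)})\ge0$. Therefore $\beta=0$.

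Finally, $J^2x[\theta_i]/\rho_i^2=1-\beta_i^2-\lambda_i^2\to1$. The lower bound in (2.3) now yields $c\ge1/2$, a contradiction. □

*Proof of Theorem 3.2.* (i) Put $z_i=\hat z+\varepsilon_id_i$. We may assume that the quotients converge to a limit smaller than $+\infty$. Since $L'(\hat z)=0$,

$$2\varepsilon_i^{-2}(f(z_i)-f(\hat z))=L''(\hat z)(d,d)+o(1)+2\varepsilon_i^{-2}\sum_\tau\langle\xi_\tau,G_\tau(0,z_i)\rangle .$$

The summands are nonnegative, so each is $O(\varepsilon_i^2)$. At every contact point, Lemma 3.3 therefore applies to $\phi_i=G(\cdot,z_i)-x$. Along a subsequence, $p_i\to p\in\mathcal V$, and

$$p^{(1)}=\lim J^2\phi_i/\varepsilon_i=A(d,0).$$

By (3.3),

$$2\varepsilon_i^{-2}\langle\xi,\phi_i(0)\rangle\to2\langle\xi,p(0)\rangle\ge\kappa(A(d,0)).$$

Summing over the contact points proves (i).

(ii) Fix $\eta>0$ and elements $p_\tau\in\mathcal V_\tau$ with $p_\tau^{(1)}=A_\tau(d,0)$.

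*Step 1. Construction of an arc.* There are $(d_1,h_1)$ and $M>0$ such that, at every contact point, the polynomial $a=A(d_1,h_1)$ satisfies

$$J^1a=e,\qquad a+MJ^2x\succeq\omega+w\nu\quad\text{pointwise.} \tag{3.11}$$

Indeed, (Q1) provides a pair satisfying the first relation. Adding $M(d_0,h_0)$ with $M$ large gives the second, by (Q2).

By (Q1), the map $J^1\Phi=(J^1\Phi_\tau)_\tau$ can be completed by a linear map $\pi$ to a local coordinate system at $(\hat z,0)$. Define $(z_\varepsilon,h_\varepsilon)$ by

$$\begin{aligned}J^1\Phi_\tau(z_\varepsilon,h_\varepsilon)&=J^1\big(\Lambda_\varepsilon p_\tau+\eta\varepsilon a_\tau+\eta\varepsilon^2\nu_\tau\big),\\ \pi(z_\varepsilon-\hat z,h_\varepsilon)&=\varepsilon\,\pi(d+\eta d_1,\eta h_1).\end{aligned} \tag{3.12}$$

Since $\Lambda_\varepsilon p=\varepsilon A(d,0)+o(\varepsilon)$, we have

$$(z_\varepsilon,h_\varepsilon)=(\hat z,0)+\varepsilon(d+\eta d_1,\eta h_1)+o(\varepsilon).$$

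*Step 2. Feasibility.* At a contact point, the polynomials $\Phi(z_\varepsilon,h_\varepsilon)$ and $\Lambda_\varepsilon p+\eta\varepsilon a+\eta\varepsilon^2\nu$ differ by $o(\varepsilon)$. By (3.12), their difference lies in $\mathcal H$. Hence (2.2) gives

$$G(\cdot+h_\varepsilon,z_\varepsilon)=x+\Lambda_\varepsilon p+\eta\varepsilon a+\eta\varepsilon^2\nu+o(\varepsilon)w+O(\varepsilon w^{3/2}).$$

Insert (3.11) and use $J^2x=x+O(w^{3/2})$. For small $w$ and $\varepsilon$, the term $\eta\varepsilon w\nu$ absorbs all the errors, so that

$$G(\cdot+h_\varepsilon,z_\varepsilon)\succeq(1-M\eta\varepsilon)x+\Lambda_\varepsilon p+\eta(\varepsilon\omega+\varepsilon^2\nu).$$

By Lemma 3.4, and because $h_\varepsilon\to0$, the constraint holds at $z_\varepsilon$ on a fixed open neighborhood of $T_0$. On its compact complement, $(t,g(t,\hat z))$ lies in the interior of the graph of $Q(\cdot)$. Thus $z_\varepsilon$ is feasible for all small $\varepsilon$.

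*Step 3. The cost.* Put

$$\mathcal L(z,h)=f(z)-\sum_\tau\langle\xi_\tau,G_\tau(h_\tau,z)\rangle .$$

Its derivative vanishes at $(\hat z,0)$, since $L'(\hat z)=0$ and $J^1x_\tau=0$. From (3.12), (3.3), and $\langle\xi_\tau,e_\tau\rangle=0$, we get

$$\begin{aligned}\lim_{\varepsilon\to0+}2\varepsilon^{-2}(f(z_\varepsilon)-f(\hat z))={}&D^2\mathcal L(\hat z,0)(d+\eta d_1,\eta h_1)^2\\&+2\sum_\tau\langle\xi_\tau,p_\tau(0)+\eta\nu_\tau\rangle .\end{aligned} \tag{3.13}$$

Let $\eta\to0$, and let the $p_\tau$ run through minimizing sequences in (3.6). The right side tends to $\Omega(d)$, and the initial directions tend to $d$. A diagonal choice among these arcs gives $d_\varepsilon$. □

**COROLLARY 3.5.** *Assume* (R), *and let $\hat z$ be qualified. If $\hat z$ is a local minimizer, then it is stationary and $\Omega\ge0$. Quadratic growth holds if and only if $\hat z$ is stationary and $\Omega(d)>0$ for all $d\neq0$.*

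*Proof.* Necessity follows from Lemma 2.2 and Theorem 3.2(ii). If quadratic growth fails at a stationary point, there are feasible $z_i\to\hat z$, $z_i\ne\hat z$, with $f(z_i)-f(\hat z)\le o(|z_i-\hat z|^2)$. By Theorem 3.2(i), any cluster point $d$ of $(z_i-\hat z)/|z_i-\hat z|$ satisfies $\Omega(d)\le0$. □

## 4. Comparison with known results

The variations in Theorem 1.1 use only the powers $\varepsilon$ and $\varepsilon^2$. We first show that this loses nothing when the intermediate components of a fractional variation can be deleted.

**LEMMA 4.1.** *Let $\hat z$ be a qualified stationary point. Suppose that, at every contact point, $p\in\mathcal V$ implies $p^{(1)}+p^{(2)}\in\mathcal V$. Then quadratic growth is equivalent to* (1.2).

*Proof.* If quadratic growth holds, apply Theorem 1.1 to $f-c|\cdot-\hat z|^2$ and use uniqueness of the multiplier.

For the converse, let $\Omega(d)<+\infty$. By (3.3), deleting the intermediate components does not change the cost in (3.6). We may therefore use in (3.12) only elements of $\mathbf P^{(1)}\oplus\mathbf P^{(2)}$. The resulting arc is $C^\infty$, say

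$$z_\varepsilon=\hat z+\varepsilon\tilde d+\varepsilon^2y+o(\varepsilon^2),\qquad\tilde d=d+\eta d_1.$$

The direction $\tilde d$ is critical, and $g'y+\frac12g''(\tilde d,\tilde d)$ belongs to the closure of $V_{\tilde d}$. Using stationarity, we obtain

$$\Pi(\tilde d)\le f''(\hat z)(\tilde d,\tilde d)+2f'(\hat z)y .$$

The right side is the limit (3.13). Thus (1.2) implies $\Omega(d)\ge c|d|^2$, and Corollary 3.5 applies. □

For the rest of this section, $Q(t)=\mathbf S^k_+$. The reduced cones are then semidefinite cones as well. We take $\nu=I$ and $\Delta=\{vv^T:|v|=1\}$. We write $E$ for the range of $\xi$, so that $e$ is the projection onto $E^\perp$.

**THEOREM 4.2.** *Let $m=1$ and $Q(t)=\mathbf S^k_+$. At a qualified stationary point, quadratic growth is equivalent to* (1.2). *Moreover, $\kappa$ has the following form.*

(a) *At an interior contact point, write $J^4x=X_2t^2+X_3t^3+X_4t^4$, $q=D_0+D_1t+D_2t^2$, and $E_0=E\cap\ker X_2$. Then $\kappa(q)=+\infty$ unless $D_0\succeq0$, $D_0E=\{0\}$, and the quadratic form of $D_1$ vanishes on $E_0$. If these conditions hold, $\kappa(q)$ is the infimum of $2\langle\xi,W\rangle$ over the symmetric operators $W$ on $E$ such that*

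$$v^T(W+hD_1+h^2X_2)v\ge0\qquad(h\in\mathbf R,\ v\in E) \tag{4.1}$$

*and, for all $\lambda>0$, $v\in E_0$, and $\psi\in E_0^\perp$,*

$$v^T(W+\lambda D_2+\lambda^2X_4)v+2v^T(D_1+\lambda X_3)\psi+\psi^T(X_2+\lambda^{-1}D_0)\psi\ge0 . \tag{4.2}$$

(b) *At an endpoint, with coordinate $t\ge0$, write $J^4x=X_1t+X_2t^2$, $q=D_0+D_1t$, and $E_0=E\cap\ker X_1$. Then $\kappa(q)=+\infty$ unless $D_0\succeq0$ and $D_0E=\{0\}$. If these conditions hold, $\kappa(q)$ is the infimum of $2\langle\xi,W\rangle$ over the operators $W\succeq0$ on $E$ that satisfy the inequality in* (4.1) *for $h\ge0$ and $v\in E_0$.*

*Proof.* Decompose a unit vector as $v=a+b+c$, with $a\in E_0$, $b\in E\cap E_0^\perp$, and $c\in E^\perp$.

(a) The quantity $v^TX_2v+|c|^2$ is comparable to $|b|^2+|c|^2$. Hence $\gamma$ is comparable to

$$t^2|b|^2+t^4+|c|^4 .$$

Inspection of (3.1) gives the following decomposition of $\mathbf P$.

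- Exponent $2$: the $E\times E$ block $W$ of the constant term.
- Exponent $3/2$: the off-diagonal part $R_0$ of the constant term with respect to $E\oplus E^\perp$, and the $E_0\times E_0$ block $R_1$ of the linear term.
- Exponent $1$: all remaining blocks.

The upper bounds for these exponents follow from the expression for $\gamma$. For the lower bounds, take $t=0$ and $c=0$ for $W$, take $t=0$ and $|c|=\sqrt\varepsilon$ for $R_0$, and take $t=\sqrt\varepsilon$ and $v\in E_0$ for $R_1$.

Let $p^{(1)}=D_0+D_1t+D_2t^2$. Along a subsequence of any test sequence, we have limits

$$v\to\bar v=\bar a+\bar b\in E,\qquad t/\sqrt\varepsilon\to u,\qquad c/\sqrt\varepsilon\to y,\qquad t(b+c)/\varepsilon\to\psi .$$

The form of $X_3$ vanishes on $E_0$, because $x\succeq0$. For $S=X_3$ and for $S=D_1$ we therefore have $v^TSv=(v+a)^TS(b+c)$. It follows that the limit in (3.5) equals

$$\begin{aligned}&\psi^TX_2\psi+(\bar v+\bar a)^T(D_1+u^2X_3)\psi+\bar v^T(W+u^2D_2+u^4X_4)\bar v\\&\qquad+y^TD_0y+\big[\,2\bar v^TR_0y+u\,\bar v^TR_1\bar v\,\big].\end{aligned} \tag{4.3}$$

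There are two cases.

If $\bar b\ne0$, then $t=O(\varepsilon)$. So $u=0$ and $\psi=h\bar b$ for some $h\in\mathbf R$. All $h$ and $y$ occur: take $t=h\varepsilon$ and normalize $\bar v+\sqrt\varepsilon\,y$.

If $\bar b=0$, then $\psi=\beta+uy$ with $\beta\in E\cap E_0^\perp$. All $\beta$, $y$, and $u\ne0$ occur: take $t=u\sqrt\varepsilon$ and normalize $\bar v+\sqrt\varepsilon(\beta/u+y)$. The inequalities with $u=0$ follow from these by continuity.

In both cases the substitution $(u,y)\mapsto(-u,-y)$ preserves $\psi$ and changes only the sign of the bracket in (4.3). By averaging, $p\in\mathcal V$ implies $p^{(1)}+p^{(2)}\in\mathcal V$.

With the bracket removed and $D_0\succeq0$, the second case gives (4.2), with $\lambda=u^2$. The first case gives (4.1) for $v\notin E_0$. For $v\in E_0$, (4.1) follows from (4.2) by taking $\psi=0$ and $\lambda\to0$.

(b) Now $\gamma$ is comparable to $t|b|^2+t^2+|c|^4$. The decomposition is as before, except that the whole linear term has exponent one.

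The test sequences with $t=0$, $v\in E$, and those with $t=h\varepsilon$, $v\in E_0$, show that every $p\in\mathcal V$ satisfies the stated conditions. Conversely, suppose that these conditions hold. Consider a test sequence with $t/\varepsilon\to h$ and $v\to\bar v\in E$; if $h>0$, then $\bar v\in E_0$. In (3.5) for $p^{(1)}+p^{(2)}$, the terms containing $X_1$ and $D_0$ are nonnegative. The others converge to $\bar v^T(W+hD_1+h^2X_2)\bar v\ge0$. Hence $p^{(1)}+p^{(2)}\in\mathcal V$.

The first assertion of the theorem now follows from Lemma 4.1. □

**REMARK 4.1.** The number four in Remark 3.1 cannot be lowered. For example, if $x=X_4t^4$ is scalar, $X_4>0$, and $\xi=1$, then (4.2) gives $\kappa(-t^2)=1/(2X_4)$.

The symmetry used in the last proof can fail as soon as $m\ge2$. The resulting gap cannot be removed by perturbing the constraint.

**THEOREM 4.3.** *Let $m\ge2$, $k\ge2$, and $Q(t)=\mathbf S^k_+$. There are $n$, an open ball $O\subset\mathbf R^n$, and a nonempty $C^5$-open set of smooth maps $g:T\times\overline O\to\mathbf S^k$ with the following property. Each such $g$ has a qualified point that, for a suitable $C^\infty$ objective, is stationary and satisfies* (1.2), *but is not a local minimizer.*

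*This remains true if $V_d$ is replaced in $\Pi$ by the larger outer second-order tangent set, as used in* [14].

*Proof.* We identify symmetric matrices with quadratic forms in $v\in\mathbf R^k$.

*Step 1. The constraints.* Put

$$\varphi_1=t_2v_2,\qquad\varphi_2=t_1v_2-t_2v_1,\qquad\varphi_3=t_1^2v_1,$$

$$x_1=\varphi_1^2+\varphi_2^2+\varphi_3^2+(v_1^2+v_2^2)\sum_{i\ge3}t_i^2+\sum_{i\ge3}v_i^2,\qquad x_2=|t|^2v_1^2+\sum_{i\ge2}v_i^2 .$$

The bihomogeneous polynomial $(t_1^2+t_2^2)(\varphi_1^2+\varphi_2^2)+\varphi_3^2$ is positive when $(t_1,t_2)\ne0$ and $(v_1,v_2)\ne0$. Hence there is $c_0>0$ such that $x_j(t)\succeq c_0|t|^4I$ for $|t|\le2$ and $j=1,2$.

Let $\mathbf R^n$ be the space of pairs $z=(z_1,z_2)$ of $\mathbf S^k$-valued polynomials on $\mathbf R^m$ of degree at most four. Let $O$ be a ball centered at $(x_1,x_2)$. Choose two disjoint interior charts of $T$, each identified with $\{|t|<2\}$. Let $\chi$ be a smooth cutoff with compact support in this set, with $0\le\chi\le1$ and $\chi=1$ for $|t|\le1$. Define

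$$g_0(t,z)=\chi(t)z_j(t)+(1-\chi(t))I$$

in the $j$th chart, and $g_0=I$ elsewhere.

Let $g$ be sufficiently $C^5$-close to $g_0$. The map sending $z$ to the fourth-order Taylor polynomials of $g(\cdot,z)$ at the two centers is $C^1$-close to the identity. Use it as a new coordinate system, and let $\hat z=(x_1,x_2)$ in these coordinates. For $z$ near $\hat z$ we then have

$$\|g(t,z)-z_j(t)\|\le\frac{c_0}{64}|t|^5\qquad(|t|\le1)$$

in the $j$th chart, and $g(t,z)\succ0$ outside the two unit balls. Consequently,

$$z\text{ near }\hat z\text{ is feasible if }\ z_j(t)\succeq\tfrac1{32}x_j(t)\ \text{ for } |t|\le1,\ j=1,2. \tag{4.4}$$

The contact set of $\hat z$ consists of the two centers. All second-order jets there can be varied freely, so $\hat z$ is qualified.

Let $\Xi=\operatorname{diag}(1,1,0,\dots,0)$. We use an objective

$$f(z)=\langle\Xi,z_1(0)\rangle+q(z-\hat z),$$

where the quadratic form $q$ will be chosen below. The point $\hat z$ is stationary, the measure $\mu$ is the atom $-\Xi$ at the first center, and the Lagrangian is $q(z-\hat z)$.

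*Step 2. Verification of* (1.2). Let $d=(d_1,d_2)$ be critical. Then the upper left $2\times2$ block of $d_1(0)$ vanishes, and $d_2(0)_{11}\ge0$.

Let $W$ belong to the outer second-order tangent set. This means that, for some $\varepsilon_i\to0+$,

$$g(\cdot,\hat z)+\varepsilon_ig'(\cdot,\hat z)d+\varepsilon_i^2(W+o(1))\succeq0, \tag{4.5}$$

with a uniform error term. Evaluation at the first center gives $W_{22}(0)\ge0$.

Next fix $\lambda>0$, put $\rho^2=\lambda\varepsilon_i$, and evaluate (4.5) in the first chart at

$$t=\pm(-\rho,\rho^{3/2},0,\dots,0),\qquad v=(1,-\rho^{1/2},0,\dots,0).$$

At these points $\varphi_2=0$, and $v^Tg(t,\hat z)v=2\rho^4+O(\rho^5)$. Also,

$$v^T(g'(t,\hat z)d)v=\pm\rho\,\ell_1(d)\pm\rho^{3/2}\ell_2(d)+\rho^2\ell_\pm(d)+O(\rho^{5/2})$$

for certain linear functionals $\ell_1,\ell_2,\ell_\pm$. Using both signs in (4.5) forces $\ell_1(d)=\ell_2(d)=0$. With $\ell=-\ell_+/4$, the upper sign then gives

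$$2\lambda^2-4\lambda\ell(d)+W_{11}(0)\ge0.$$

Optimizing over $\lambda>0$, we obtain $W_{11}(0)\ge2\max\{\ell(d),0\}^2$. Therefore

$$\Pi(d)\ge2q(d)+4\max\{\ell(d),0\}^2, \tag{4.6}$$

also when $\Pi$ is defined with the outer set.

The direction $\bar d=(2(\varphi_1-\varphi_3)v_1,\ I)$ has $\ell(\bar d)=1$. Choose

$$q(d)=-\tfrac{39}{20}\,\ell(d)^2+M\,|d-\ell(d)\bar d|^2 .$$

In the half-space $d_2(0)_{11}\ge0$, the last term vanishes only on the ray through $\bar d$. On that ray, the right side of (4.6) equals $\ell(d)^2/10$. By compactness of the unit sphere, (1.2) holds for large $M$.

*Step 3. A descent arc.* For $0<\rho\le1$, put

$$p_\rho=2\rho^2(\varphi_1-\varphi_3)v_1-\tfrac14\rho^3t_1v_1^2+\tfrac{15}8\rho^4v_1^2 .$$

We claim that $x_1+p_\rho\ge0$ for all $t$ and $v$. This is clear if $v_1=0$, so let $v_1=1$. Substitute $t_1=\rho u$, $t_2=\rho^{3/2}s$, and $v_2=\rho^{1/2}y$. Then

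$$\rho^{-4}(x_1+p_\rho)\ge(sy+1)^2+(uy-s)^2+(u^2-1)^2-\frac u4-\frac18 .$$

For $u\le-1/2$, the right side is plainly nonnegative. For $|u|\le1/2$, use $(u^2-1)^2\ge9/16$. For $u\ge1/2$, we have $|1-u|\le u$, and hence

$$(sy+1)^2+(uy-s)^2=1+s^2y^2+s^2+u^2y^2+2(1-u)sy\ge1 .$$

In this case also $(u^2-1)^2\ge(u-1)^2\ge(u-1)/4-1/64$. The claim follows.

By (4.4), the points $z_\rho=\hat z+\frac{31}{32}(p_\rho,\rho^2I)$ are feasible for small $\rho$. Since $z_\rho-\hat z=\frac{31}{32}\rho^2\bar d+O(\rho^3)$,

$$f(z_\rho)-f(\hat z)=\frac{31}{32}\Big(\frac{15}{8}-\frac{39}{20}\cdot\frac{31}{32}\Big)\rho^4+O(\rho^5)<0$$

for small $\rho>0$. □

With $\varepsilon=\rho^2$, this descent arc contains the powers $\varepsilon$, $\varepsilon^{3/2}$, and $\varepsilon^2$. Theorem 3.2(i) gives $\Omega(\bar d)<0$, so the necessary condition of Corollary 3.5 rejects $\hat z$.

## 5. Applications to optimization theory

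We now show that the qualification holds generically. Only a shift of $g$ is needed, so, for instance, constraints that are affine in $z$ remain affine.

**THEOREM 5.1.** *Assume* (R). *For Lebesgue almost every $\mathbf R^r$-valued polynomial $b$ of degree at most $3n+2$, every feasible point of*

$$g(t,z)+b(t)\in Q(t)\qquad(t\in T)$$

*is qualified. For each such $b$, Theorem 3.2 and Corollary 3.5 apply to every $C^2$ objective. If $m=1$ and $Q(t)=\mathbf S^k_+$, so does Theorem 4.2.*

*Proof.* Consider a point of the graph in the domain of a reduction. The lineality space of the tangent cone to $Q(t)$ there has dimension $r-\dim Y$ if $\Psi=0$, and larger dimension otherwise. Thus the zero sets of the reductions with a given $\dim Y$ form a relatively open cover of the corresponding part of the graph. By the Lindelöf property, countably many reductions suffice in (R). Likewise, there are countably many charts such that every point of $T$ lies in the set $\{s=0\}$ of one of them.

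Fix $l\le n+1$. Choose $l$ of these charts and $l$ of these reductions with $Y_i\ne\{0\}$, allowing repetitions. For distinct points $t_i=(0,u_i)$, define, on the open set where the expression makes sense,

$$\Theta(z,u_1,\dots,u_l,b)=\Big(J^2\big[\Psi_i\big(t_i+\cdot\,,\ g(t_i+\cdot\,,z)+b(t_i+\cdot)\big)\big]\Big)_{i=1}^l\in\prod_i\mathbf P_i .$$

Polynomials of degree at most $3l-1$ interpolate arbitrary second-order jets at $l$ distinct points. Each $\partial_y\Psi_i$ has a smooth right inverse. Hence $\partial_b\Theta$ is onto.

Partition the semialgebraic cone $\mathcal K=\prod\mathcal K_i$ into finitely many smooth submanifolds. A smooth family of maps that is a submersion as a whole is transversal to a given submanifold for almost every value of the parameter [8, Chapter 3]. So, for almost every $b$, the map $\Theta(\cdot,b)$ is transversal to each piece. Fix $b$ with this property for all the countably many choices above.

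Let $\hat z$ be feasible, and take $l\le n+1$ distinct contact points, with suitable charts and reductions. By Lemma 2.1, the corresponding value $X=(J^2x_i)$ of $\Theta$ lies in a piece $S\subset\mathcal K$. Transversality says that

$$\operatorname{range}A+T_XS=\prod_i\mathbf P_i,\qquad A=(A_i)_i .$$

Since $T_XS\subset\prod\mathcal H_i$, this gives (Q1) for the chosen points. As in Lemma 2.2, it follows that $l\le\sum\dim Y_i\le n$. Hence there are at most $n$ contact points, and we may take all of them.

Let $N=(w_i\nu_i)_i\in\operatorname{int}\mathcal K$. There are $(d,h)$ and $Z\in T_XS$ with $A(d,h)=N+Z$. The set $S$ contains a curve $X+\lambda Z+o(\lambda)$. Consequently, $X+\lambda A(d,h)\in\operatorname{int}\mathcal K$ for small $\lambda>0$. This is (Q2). □

The same formula governs perturbations of the data. Let $f$ and $g$ depend also on a real parameter $y$, jointly $C^2$ and $C^\infty$, respectively. Suppose that $\hat z$ is a qualified stationary point for $y=0$, and put $c=\partial_yL(\hat z,0)$. Then $(\hat z,0)$ is a qualified stationary point of the problem in the variables $(z,y)$ with objective $f-cy$. Let $\widetilde\Omega$ be its function (3.7).

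**COROLLARY 5.2.** *Assume in addition that $\Omega(d)>0$ for all $d\ne0$. Fix a sufficiently small closed ball around $\hat z$. For small $y>0$, the perturbed problem restricted to this ball has minimizers. Any such minimizers $z(y)$ satisfy $z(y)-\hat z=O(y)$ and*

$$f(z(y),y)=f(\hat z,0)+cy+\tfrac12y^2\min_d\widetilde\Omega(d,1)+o(y^2).$$

*Every cluster point of $(z(y)-\hat z)/y$ as $y\to0+$ minimizes $\widetilde\Omega(\cdot,1)$.*

*Proof.* Write $\widetilde\Phi$ and $\widetilde A$ for the maps of the enlarged problem. By (Q1) and (Q2), there are $d$, $h$, and $M$ such that, at every contact point,

$$\widetilde A((d,1),h)+MJ^2x-w\nu\in\mathcal K .$$

By (Q1), there is a smooth curve, parametrized by $y$ and tangent to $((d,1),h)$, on which $J^1\widetilde\Phi=0$. The estimate in Step 2 of the proof of Theorem 3.2 shows that, along this curve, the translated constraint dominates $(1-My)x$ near each contact point. So the curve is feasible. As in Step 3, $f-f(\hat z,0)-cy=O(y^2)$ along it.

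Thus minimizers exist and satisfy $f(z(y),y)\le f(\hat z,0)+cy+O(y^2)$. They converge to $\hat z$, which is the unique minimizer in the ball for $y=0$.

Suppose that $|z(y)-\hat z|/y\to\infty$ along a sequence. Theorem 3.2(i), with $\varepsilon=|z(y)-\hat z|$, then yields a unit vector $d$ with $\Omega(d)=\widetilde\Omega(d,0)\le0$. This is impossible, so $z(y)-\hat z=O(y)$.

Theorem 3.2(i) now gives the lower estimate at each cluster point. Theorem 3.2(ii) gives the matching upper estimate for each direction $(d,1)$. In its proof we can keep $y=\varepsilon$ exactly, by taking $(d_1,h_1)$ from the unperturbed problem and including $y$ among the coordinates $\pi$. The remaining assertions follow. □

We finish by showing that some restriction on $Q$, such as (R), is essential.

*Example.* Let $N\ge4$ be even, and put $\beta=2-2/N$. Consider the solid convex semialgebraic set

$$Q=\{y\in\mathbf R^4:\ y_1\ge|y_2|^\beta,\ \ y_2\ge(|y_3|+|y_4|)^2\}.$$

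Let $T$ be a small interval centered at $0$. Let $z$ range over the $\mathbf R^4$-valued polynomials of degree at most $N$, and put $g(t,z)=z(t)$ and $f(z)=z_1(0)$. For $1\le a\le2$, take

$$\hat z=(t^2,\ t^2+at^N,\ t,\ 0),\qquad d=(0,0,0,1),\qquad M_a=\max_{u\ge0}(2u-au^N).$$

The only contact point is $0$, and all jets there up to order $N$ can be varied freely.

Let $z=\hat z+\varepsilon d+o(\varepsilon)$ be feasible. Average the second constraint over the two points $t=\pm u\,\varepsilon^{1/(N-1)}$, where $u>0$. This gives

$$z_2(0)\ge(2u-au^N-o(1))\,\varepsilon^{N/(N-1)} .$$

The first constraint then yields $f(z)\ge(M_a^\beta-o(1))\varepsilon^2$.

Conversely, put $b=M_a\varepsilon^{N/(N-1)}+\varepsilon^2$ and $z=\hat z+(b^\beta,b,0,\varepsilon)$. The second constraint holds by the definition of $M_a$. The first holds because $(t^2+at^N+b)^\beta\le b^\beta+t^2$ for small $t$ and $b$.

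Hence the second epi-derivative in the direction $d$ equals $2M_a^\beta$, which depends on $a$, that is, on an $N$th derivative at the contact point. Since $N$ is arbitrary, no fixed order of differentiation suffices for all semialgebraic convex sets.
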